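# Limits of Density Parametrization Using Power Moments: Persistent Oscillation of the Kullback–Leibler Surrogate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian filter that stores power moments must turn them back into a density at every step. Wu and Lindquist use the surrogate $\theta/q$, where $\theta$ is a prior and $q$ is a polynomial fitted to $2n$ moments. We give lower bounds and exact asymptotics for its total variation error, for continuous positive priors with a finite logarithmic moment. If the true density has all moments and vanishes on an interval, then for each prior the error is bounded away from zero uniformly in $n$. If the true density $\rho$ is positive almost everywhere on $[-1,1]$ and zero outside, the surrogate oscillates about $\rho$ like a Poisson kernel. Its error tends to $\frac2\pi\int\rho\arctan\sqrt{b/(2\theta)}\,dx$, where $b$ is the balayage of the prior mass outside the interval. The same oscillation occurs for a standard Gaussian density with a centered Gaussian prior of standard deviation $L\to\infty$. There, any fixed accuracy requires a number of moments proportional to $L^2$, and we determine the constant.

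## 1. Introduction

Since Kalman [8], a basic aim of stochastic filtering has been to describe the conditional law of the state by a few numbers. Two moments suffice in the linear Gaussian case. For non-Gaussian first order systems, Wu and Lindquist [15] propagate $2n$ power moments. They recover a density of the form $\theta/q$ by the Kullback–Leibler criterion of Georgiou and Lindquist [7]. The attraction is that neither the function class nor the number of modes has to be known.

The accuracy of this parametrization is measured in [15] by the uniform distance between distribution functions. That distance is called total variation there, but it does not detect rapid oscillation. It is therefore natural to ask whether the results can be improved to convergence of the densities themselves, which is what matters for modes and level sets.

For related estimators, such questions have been studied for a long time. On a compact interval, Borwein and Lewis proved $L^1$ convergence of Shannon entropy estimates to a density of finite entropy [1]. They also showed that other moment estimates may converge as measures without converging weakly in $L^1$ [2]. Khrushchev [10] studied convergence of the Bernstein–Szegő approximants, which correspond to a constant prior on the circle. Wu and Lindquist mention sharp peaks of Kullback–Leibler estimates as a reason for using the Hellinger distance in [16].

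The closest earlier case is that of a Cauchy prior. The surrogate is then explicit in terms of two consecutive orthogonal polynomials (cf. Gabardo [6]), and its oscillation can be deduced from classical asymptotics. For a general prior, including the Gaussian prior recommended in [15], the polynomial $q$ is only defined implicitly. To our knowledge, its asymptotics have not been determined.

In this paper, we formulate the problem in Section 2. In Section 3 we prove that an interval on which the true density vanishes rules out convergence in total variation. We apply this to every step of the filter when the noises are bounded and the prior is adapted by location and scale. In Section 4 we identify the limit of the spectral factor of $q$ as an explicit outer function, in the spirit of Szegő [13] and Widom [14]. This yields the exact limiting error for almost everywhere positive densities on an interval, and for a Gaussian density under a wide Gaussian prior. Section 5 gives examples and consequences for the error bounds of [15].

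## 2. Problem formulation

As in [15], consider the system

$$x_{t+1}=f_tx_t+\eta_t,\qquad y_t=h_tx_t+\epsilon_t,$$

where $f_t,h_t$ are nonzero, the variables $x_0,\eta_t,\epsilon_t$ are mutually independent, and $x_0$ and $\epsilon_t$ have densities. The filter starts from the density of $x_0$ and repeats two steps.

**Measurement update:** Multiply the current prediction by $\rho_{\epsilon_t}(y_t-h_tx)$ and normalize.

**Time update:** Let $\mu$ be the density of $f_tX+\eta_t$, where $X$ has the updated density and is independent of $\eta_t$. The new prediction $\hat\rho_{x_{t+1}|\mathcal Y_t}$ is the surrogate of $\mu$ defined below.

By a *prior* we mean a continuous, strictly positive probability density $\theta$ on $\mathbb R$ with $\int\theta\log(1+x^2)\,dx<\infty$. By a *data density* we mean a probability density $\mu$ with all moments finite. Let $\mathcal Q_n$ be the cone of polynomials of degree at most $2n$ that are nonnegative on $\mathbb R$, where $n\ge1$.

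**Definition 2.1.** The *order-$2n$ surrogate* of $\mu$ with prior $\theta$ is $\hat\rho=\theta/q$, where $q$ minimizes

$$\mathbb J(q)=\int q\mu\,dx-\int\theta\log q\,dx$$

over $\mathcal Q_n$.

This is the dual functional of [15], written in terms of $q$. We allow the minimizer to lie on the boundary of the cone, as Karlsson, Lindquist and Ringh [9] do on compact sets. The following lemma adapts their argument. It shows in particular that Definition 2.1 gives the moment-matching density of [15] whenever one exists.

For polynomials, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. We write $F^*(z)=\overline{F(\bar z)}$, and $\mathbb C_+$ for the open upper half-plane.

**Lemma 2.2.** *The minimizer $q$ exists, is unique and has no real zeros. The moments of $\hat\rho$ and $\mu$ agree up to order $2n-1$, and up to order $2n$ if $\deg q=2n$. Any density $\theta/\tilde q$, $\tilde q\in\mathcal Q_n$, that matches the moments up to order $2n$ equals $\hat\rho$.*

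*Write $q=EE^*$, where $E$ has no zeros in $\overline{\mathbb C_+}$. Then $\|E\|=1$, and every complex polynomial $p$ of degree at most $n$ satisfies*

$$\int\theta\left|\frac pE\right|^2dx\le\|p\|^2,\qquad \int\theta\,\frac pE\,dx=\langle p,E\rangle. \tag{1}$$

*Proof.* On $\mathcal Q_n$ we have $q(x)\le C(1+x^2)^n\int q\mu$. Hence $\mathbb J$ is coercive and, by Fatou's lemma, lower semicontinuous. It is also strictly convex, so it has a unique minimizer.

For $s\in\mathcal Q_n$, differentiate $\mathbb J(q+\varepsilon s)$ at $\varepsilon=0^+$ by monotone convergence. This gives

$$\ell(s):=\int s(\mu-\hat\rho)\,dx\ge0.$$

Thus $\hat\rho$ has finite moments up to order $2n$, and $q$ has no real zeros. Scaling $q$ gives $\ell(q)=0$, that is, $\|E\|=1$. Since $q-\min q\in\mathcal Q_n$, we also get $\ell(1)=0$.

The form $\ell(p_1p_2^*)$ is positive semidefinite on polynomials of degree at most $n$, so its null vectors are orthogonal to all such polynomials. Since $E$ is null, (1) follows. If $x^k$ is null and $k\le n-2$, then $\ell(x^kx^{k+2})=0$, so $x^{k+1}$ is null. Hence $1,\dots,x^{n-1}$ are null, and $\ell$ vanishes in degrees up to $2n-1$. If $\deg q=2n$, then $\ell(q)=0$ gives the last moment.

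Finally, if $\theta/\tilde q$ matches all $2n$ moments, then

$$\mathbb J(s)-\mathbb J(\tilde q)=\int\theta\left(\frac s{\tilde q}-1-\log\frac s{\tilde q}\right)dx\ge0,$$

so $\tilde q=q$. ∎

The surrogate commutes with affine changes of variable applied to both $\mu$ and $\theta$. We measure its error by

$$\mathrm{TV}(\hat\rho,\rho)=\frac12\int|\hat\rho-\rho|\,dx=1-\int\min(\hat\rho,\rho)\,dx.$$

## 3. A lower bound for densities vanishing on an interval

In the filter, the data density and the prior both depend on earlier approximations. We therefore need a bound that is uniform in both.

**Theorem 3.1.** *Let $\rho$ be a probability density vanishing on an open interval $U$. Let $\mathcal T$ be a set of priors that is compact under locally uniform convergence. There is $\delta>0$ such that*

$$\mathrm{TV}(\hat\rho,\rho)\ge\delta$$

*for the surrogate $\hat\rho$ of every order, of every data density vanishing on $U$, with every prior in $\mathcal T$.*

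The proof uses the following fact, which is needed again in Section 4.

**Lemma 3.2.** *Let $A$ be a compact interval, and let $F_m$ be analytic near $A+i[0,1]$. Suppose that $\int_A|F_m(x+iy)|\,dx\le C$ for all $m$ and $0\le y\le1$, and that $F_m\to0$ uniformly on $A+iy$ for each $y\in(0,1]$. Then $\int\chi F_m\,dx\to0$ for every continuous $\chi$ supported in the interior of $A$.*

*Proof.* By uniform approximation we may take $\chi\in C^1$. We have

$$\frac d{dy}\int\chi(x)F_m(x+iy)\,dx=-i\int\chi'(x)F_m(x+iy)\,dx.$$

Hence $\limsup|\int\chi F_m|\le Cy\|\chi'\|_\infty$ for every $y\in(0,1]$. ∎

*Proof of Theorem 3.1.* Suppose that surrogates $\hat\rho_m=\theta_m/|E_m|^2$ of the stated kind converge to $\rho$ in $L^1$. We pass to subsequences freely, and assume $\theta_m\to\theta\in\mathcal T$.

The functions $\Theta_m=E_m^*/E_m$ are analytic and bounded by one in $\mathbb C_+$. We may assume that their boundary values converge weak-$*$ in $L^\infty(\mathbb R)$. By the Poisson formula, the limit is the boundary function of some $\Theta\in H^\infty(\mathbb C_+)$, and $\Theta_m\to\Theta$ in $\mathbb C_+$. We obtain a contradiction by proving both $\Theta\equiv0$ and $\Theta\not\equiv0$.

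*Step 1: $\Theta\equiv0$.* Put $F_m=E_m^{-2}$. The zeros of $E_m$ lie in the lower half-plane, so for $y\ge0$ and every compact interval $A$,

$$\int_A|F_m(x+iy)|\,dx\le\int_A\frac{\hat\rho_m}{\theta_m}\,dx.$$

The right side is bounded, so $(F_m)$ is a normal family in $\mathbb C_+$. It tends to zero when $A\subset U$, so $F_m\to0$ locally uniformly in $\mathbb C_+$.

On the real line, $\Theta_m\hat\rho_m=\theta_mF_m$. By Lemma 3.2, for $\chi\in C_c(\mathbb R)$,

$$\int\chi\Theta\rho\,dx=\lim\int\chi\Theta_m\hat\rho_m\,dx=\lim\int\chi\theta F_m\,dx=0.$$

Thus $\Theta$ vanishes on a boundary set of positive measure, and therefore $\Theta\equiv0$.

*Step 2: $\Theta\not\equiv0$.* Let $2n$ be the order of $\hat\rho_m$. Let $x_k,\lambda_k$, $0\le k\le n$, be the nodes and weights of the Gauss quadrature of its data density. At most one node lies in the gap $U$ [13, §3.41]. So we may assume that a fixed interval $(a-2d,a+2d)$ contains no nodes. Put

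$$\omega(z)=\prod_k(z-x_k),\qquad v_k=\frac1{\lambda_k\omega'(x_k)^2},\qquad S=\sum_k\frac{v_k}{(a-x_k)^2},\qquad g_m=\frac{E_m}{\omega\sqrt S}.$$

For $|z-a|\le d$, the ratio $|z-x_k|/|a-x_k|$ lies in $[1/2,3/2]$. Lagrange interpolation and the Cauchy–Schwarz inequality give

$$|g_m(z)|^2\le\frac{\|E_m\|^2}S\sum_k\frac{v_k}{|z-x_k|^2}\le4.$$

We may therefore assume that $g_m\to g$ locally uniformly in $|z-a|<d$.

The polynomial

$$p(x)=\omega(x)\sum_k\frac{v_k}{(a-x_k)(x-x_k)}$$

has degree at most $n$. The quadrature gives $\|p\|^2=S$, and $p/\omega\ge2S/3$ on $[a-d,a+d]$. Hence (1) yields

$$\int_{a-d}^{a+d}\theta_m|g_m|^{-2}dx\le\frac94.$$

By Fatou's lemma, $g\not\equiv0$. Since $\omega$ is real, $\Theta_mg_m=g_m^*$. Thus $\Theta g=g^*$ in the upper half of the disc, and $\Theta\not\equiv0$. ∎

We now return to the filter. Let $\sigma_1,\sigma_2$ be the first two moments of $\mu$ in the time update. Fix a prior $\theta_0$ and a constant $a>0$, and use the prior

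$$\theta(x)=\frac1L\theta_0\!\left(\frac{x-\sigma_1}L\right),\qquad L^2=a\sigma_2\quad\text{or}\quad L^2=a(\sigma_2-\sigma_1^2). \tag{2}$$

With standard Gaussian $\theta_0$ and $a>1$, the first choice follows the recommendation of [15, Section 5].

**Corollary 3.3.** *Suppose that each $\epsilon_t$ and $\eta_t$ is bounded, that $\operatorname{Var}\eta_t>0$, and that the prior is given by (2). For every $t\ge0$ and every observation record for which the exact prediction $\rho_{x_{t+1}|\mathcal Y_t}$ is defined,*

$$\inf_{n\ge1}\mathrm{TV}\big(\hat\rho_{x_{t+1}|\mathcal Y_t},\rho_{x_{t+1}|\mathcal Y_t}\big)>0.$$

*Proof.* Both $\mu$ and the exact prediction are supported in the compact set

$$f_th_t^{-1}(y_t-\operatorname{supp}\epsilon_t)+\operatorname{supp}\eta_t,$$

which does not depend on $n$. The variance of $\mu$ is at least $\operatorname{Var}\eta_t$. Hence $(\sigma_1,L)$ stays in a compact subset of $\mathbb R\times(0,\infty)$, and Theorem 3.1 applies. ∎

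## 4. Exact error analyses of the density surrogate

For a prior $\theta$ and $|x|<1$, define

$$b(x)=\frac1{\pi\sqrt{1-x^2}}\int_{|s|>1}\frac{\sqrt{s^2-1}}{|s-x|}\,\theta(s)\,ds,\qquad r(x)=\sqrt{\frac{b(x)}{b(x)+2\theta(x)}}. \tag{3}$$

The function $b$ is the balayage onto $[-1,1]$ of the prior mass outside that interval. Note that $0<r(x)<1$. We write

$$P_r(\varphi)=\frac{1-r^2}{|1-re^{i\varphi}|^2}$$

for the Poisson kernel.

**Theorem 4.1.** *Let $\rho$ be a probability density that is positive almost everywhere on $[-1,1]$ and zero outside. Let $\hat\rho_n$ be its order-$2n$ surrogate with a fixed prior $\theta$. For large $n$, all $2n$ moments are matched. There are real functions $\varphi_n$ such that*

$$\hat\rho_n(x)-\rho(x)P_{r(x)}(\varphi_n(x))\to0\quad\text{in measure on }(-1,1), \tag{4}$$

*and $e^{ik\varphi_n}\to0$ weak-$*$ in $L^\infty(-1,1)$ for each integer $k\ne0$. Moreover,*

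$$\lim_{n\to\infty}\mathrm{TV}(\hat\rho_n,\rho)=D:=\frac2\pi\int_{-1}^1\rho(x)\arctan\sqrt{\frac{b(x)}{2\theta(x)}}\,dx. \tag{5}$$

The amplitude $r$ does not depend on $\rho$, so smoothness of the true density does not reduce it. The next theorem shows that a strictly positive density can be affected in the same way. Let $\gamma$ be the standard Gaussian density, and put

$$\Delta(\kappa)=\frac2\pi\arctan\sqrt{\frac{\gamma(\kappa)}\kappa-\int_\kappa^\infty\gamma(s)\,ds}\quad(\kappa>0),\qquad\Delta(0)=1.$$

The expression under the root has derivative $-\gamma(\kappa)/\kappa^2$. Hence $\Delta$ is continuous and decreases strictly from $1$ to $0$.

**Theorem 4.2.** *Let $\hat\rho_{n,L}$ be the order-$2n$ surrogate of $\gamma$ with prior $\mathcal N(0,L^2)$. For every $K>0$,*

$$\lim_{L\to\infty}\ \max_{1\le n\le KL^2}\left|\mathrm{TV}(\hat\rho_{n,L},\gamma)-\Delta\!\left(\frac{2\sqrt n}L\right)\right|=0.$$

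*In particular, for fixed $\varepsilon\in(0,1)$, the least $n$ with error at most $\varepsilon$ is $\big(\tfrac14[\Delta^{-1}(\varepsilon)]^2+o(1)\big)L^2$.*

Both theorems follow from one result on the factor $E$, which we prove first.

### 4.1. Limit of the spectral factor

Let $u(z)=z-\sqrt{z^2-1}$ be the conformal map of $\Omega=\overline{\mathbb C}\setminus[-1,1]$ onto the unit disc with $u(\infty)=0$. On $(-1,1)$ we use its boundary values from above, so that $u(\cos\tau)=e^{-i\tau}$ for $0<\tau<\pi$.

Let $\mu_n$ be a sequence of data densities, where $n$ may run through a subsequence of the integers. The orthonormal polynomials of $\mu_n$ satisfy

$$xp_k=\alpha_{k+1}p_{k+1}+\beta_kp_k+\alpha_kp_{k-1},$$

where we suppress the dependence on $n$. We call the sequence *regular* if the zeros of $p_n$ lie in $[-1,1]$ and

$$\alpha_{n-j}\to\tfrac12,\qquad\beta_{n-j}\to0\qquad\text{for each fixed }j\ge0.$$

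Let $E_n$ be the factor in Lemma 2.2 for the order-$2n$ surrogate of $\mu_n$ with a prior $\theta_n$. Expand it from the highest degree downwards:

$$E_n=\sum_{j=0}^nc_{n,j}\,p_{n-j},\qquad c_n(w)=\sum_{j=0}^nc_{n,j}w^j.$$

We choose the free unimodular factor so that $c_{n,0}\ge0$. The function $c_n$ has norm one in the Hardy space $H^2$ of the disc.

**Theorem 4.3.** *Let $(\mu_n)$ be regular, and let $\theta_n$ converge locally uniformly to a prior $\theta$. Then $c_n\to c$ in $H^2$, where $c$ is the outer function with $c(0)>0$ and, for almost every $\tau\in(0,\pi)$,*

$$|c(e^{-i\tau})|^2=\pi\sin\tau\,(b+2\theta)(\cos\tau),\qquad|c(e^{i\tau})|^2=\pi\sin\tau\;b(\cos\tau). \tag{6}$$

*Suppose in addition that the $\theta_n$ are analytic and uniformly bounded in a fixed complex neighborhood of $[-1,1]$. Then there are $C$ and $\delta<1$ such that, for all large $n$ and all $j$,*

$$|c_{n,j}|\le C\delta^j. \tag{7}$$

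We need ratio asymptotics together with a uniform bound. The bound is obtained by the band matrix argument of Demko, Moss and Smith [4]. Standard facts on Hardy spaces can be found in [5].

**Lemma 4.4.** *Let $(\mu_n)$ be regular. On each compact subset of $\Omega$, $p_{n-j}/p_n\to u^j$ uniformly for fixed $j$, and $|p_{n-j}/p_n|\le C|u|^j$ for all $0\le j\le n$.*

*Proof.* Let $J_n$ be the Jacobi matrix with indices $0,\dots,n-1$. Its eigenvalues are the zeros of $p_n$. For $j\ge1$, the recurrence and the generating function of the Chebyshev polynomials $T_k$ give

$$\frac{p_{n-j}(z)}{p_n(z)}=\alpha_n\big[(z-J_n)^{-1}\big]_{n-j,n-1},\qquad(z-J_n)^{-1}=\frac{2u}{1-u^2}\Big(I+2\sum_{k\ge1}u^kT_k(J_n)\Big).$$

We have $\|T_k(J_n)\|\le1$, and the relevant entry vanishes for $k<j-1$. This proves the bound.

For fixed $j$ and $k$, that entry converges to the $(j,1)$ entry of $T_k(J)$, where $J$ is the half-infinite Jacobi matrix with $\alpha=1/2$ and $\beta=0$. Since $(z-J)(u,u^2,\dots)^T=\frac12(1,0,\dots)^T$, the limit of the ratio is $u^j$. ∎

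*Proof of Theorem 4.3.* Let $c$ be the weak limit of a subsequence of $(c_n)$. By Lemma 4.4,

$$g_n:=E_n/p_n\to g:=c\circ u\quad\text{locally uniformly in }\Omega. \tag{8}$$

Taking $p=p_n$ in (1) gives

$$\int\theta_n|g_n|^{-2}dx\le1. \tag{9}$$

Fatou's lemma on $|x|>1$ shows that $g\not\equiv0$. By Hurwitz's theorem, $g$ has no zeros in $\mathbb C_+$. Choose $R>1$ with $g(\pm R)\ne0$.

The main step is to pass to the limit in (1). We claim that, for every $h\in H^2$,

$$\int\theta\left|\frac hc\circ u\right|^2dx\le\|h\|_{H^2}^2,\qquad\int\theta\,\Big(\frac hc\circ u\Big)dx=\langle h,c\rangle_{H^2}. \tag{10}$$

First let $h=\sum h_jw^j$ be a polynomial, and put

$$F_n=\frac1{E_n}\sum_jh_jp_{n-j},\qquad F=\frac hc\circ u.$$

By (1), $\sqrt{\theta_n}F_n$ has norm at most $\|h\|_{H^2}$ in $L^2(\mathbb R)$. Let $\sqrt\theta\,G$ be a weak limit along a further subsequence. Then $F_n\to G$ weakly in $L^2$ on bounded intervals. On $|x|>1$, (8) gives $G=F$ almost everywhere.

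To identify $G$ on $(-1,1)$, let $z=x+iy$ lie in the upper half-disc of radius $R$. Since $F_n$ is analytic on its closure, integration over its boundary gives

$$F_n(z)=\frac1{2\pi i}\oint F_n(\zeta)\left(\frac1{\zeta-z}-\frac1{\zeta-\bar z}\right)d\zeta.$$

On the diameter, this is a Poisson integral. On the semicircle, $F_n$ converges uniformly, and the kernel is $O(y)$ for fixed $x\in(-1,1)$. Letting $n\to\infty$, we obtain

$$F(x+iy)=\frac1\pi\int_{-R}^R\frac{y\,G(s)}{(s-x)^2+y^2}\,ds+O(y).$$

As $y\downarrow0$, the point $u(x+iy)$ approaches $u(x)$ nontangentially. Hence $G=F$ almost everywhere on $(-1,1)$ as well.

The inequality in (10) now follows from weak lower semicontinuity. The equality follows from (1), because $\sqrt{\theta_n}\to\sqrt\theta$ in $L^2$ by Scheffé's lemma. For general $h$, approximate by polynomials in $H^2$ and almost everywhere on the circle. The inequality makes the corresponding quotients a Cauchy sequence in $L^2(\theta)$. This proves (10).

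Now take $h=w^kc$ with $k\ge0$. Then $c$ cancels from the left side of the equality, and

$$\int\theta\,u^k\,dx=\frac1{2\pi}\int_{-\pi}^\pi e^{ik\tau}|c(e^{i\tau})|^2d\tau. \tag{11}$$

The part of the left side over $(-1,1)$ equals $\int_0^\pi e^{-ik\tau}\theta(\cos\tau)\sin\tau\,d\tau$. For real $|s|>1$, the Poisson formula at the point $u(s)$ reads

$$u(s)^k=\frac1{2\pi}\int_{-\pi}^\pi e^{ik\tau}\frac{\sqrt{s^2-1}}{|s-\cos\tau|}\,d\tau.$$

A real integrable function is determined by its Fourier coefficients with $k\ge0$, so (11) gives (6). The case $k=0$ gives $\|c\|_{H^2}=1$. The weak convergence is therefore strong.

Next factor $c=Bc_{\rm o}$, with $B$ inner and $c_{\rm o}$ outer. Taking $h=c_{\rm o}$ in (10) gives $\int\theta|B\circ u|^{-2}dx\le1$. Since $|B|\le1$, it follows that $|B(u(s))|=1$ for $|s|>1$. These are interior points of the disc, so $B$ is constant. Thus $c$ is outer and $c(0)>0$. This determines $c$, so the whole sequence converges.

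It remains to prove (7). By (1),

$$\overline{c_{n,j}}=\int\theta_n\frac{p_{n-j}}{E_n}\,dx=\int_\Gamma\frac{\theta_n}{g_n}\,\frac{p_{n-j}}{p_n}\,dz. \tag{12}$$

Here $\Gamma$ is the real line with a segment slightly longer than $[-1,1]$ replaced by an arc in $\mathbb C_+$, within the region of analyticity. The set $\Gamma\cup\{\infty\}$ is compact in $\Omega$, and $g$ has no zeros on it. So for large $n$, $1/g_n$ is uniformly bounded there. The integrals $\int_\Gamma|\theta_n||dz|$ are also bounded. Lemma 4.4 gives (7) with $\delta=\sup_\Gamma|u|<1$. ∎

### 4.2. Densities on an interval

We use two published results. For $\rho$ as in Theorem 4.1, Rakhmanov's theorem [12] states that $\alpha_n\to1/2$ and $\beta_n\to0$. Máté, Nevai and Totik [11] proved that

$$\int_{-1}^1\Big|(p_n^2-p_{n+1}p_{n-1})\rho-\frac2\pi\sqrt{1-x^2}\Big|\,dx\to0. \tag{13}$$

*Proof of Theorem 4.1.* The constant sequence $\mu_n=\rho$ is regular, so Theorem 4.3 applies. Since $c_{n,0}\to c(0)>0$, the polynomial $q_n=E_nE_n^*$ has degree $2n$ for large $n$. By Lemma 2.2, all $2n$ moments are then matched.

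For $x=\cos\tau$ with $0<\tau<\pi$, define $Z_n(x)\in\mathbb C$ by

$$p_n\sqrt\rho=\operatorname{Re}Z_n,\qquad p_{n-1}\sqrt\rho=\operatorname{Re}(Z_ne^{-i\tau}).$$

Then $Z_n\neq0$ almost everywhere, and

$$|Z_n|^2\sin^2\tau=(p_n^2-2xp_np_{n-1}+p_{n-1}^2)\rho.$$

Rakhmanov's theorem gives $\|p_{k+1}-2xp_k+p_{k-1}\|\to0$. Together with (13), this shows that $|Z_n|^2\to2/(\pi\sin\tau)$ in measure. By induction on $j$, it also shows that

$$p_{n-j}\sqrt\rho-\operatorname{Re}(Z_ne^{-ij\tau})\to0\quad\text{in }L^2(-1,1)$$

for each fixed $j$. The tails $\sum_{j>m}c_{n,j}p_{n-j}\sqrt\rho$ are uniformly small in $L^2$ for large $m$, because $c_n\to c$ in $H^2$. The Taylor polynomials of $c$ converge in measure on the circle. Consequently

$$E_n\sqrt\rho=\tfrac12\big(Z_n\,c(e^{-i\tau})+\overline{Z_n}\,c(e^{i\tau})\big)+o(1)\quad\text{in measure}.$$

By (6), we may define $\varphi_n$ through

$$re^{i\varphi_n}=-\frac{\overline{Z_n}}{Z_n}\,\frac{c(e^{i\tau})}{c(e^{-i\tau})}.$$

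Since $\theta+b/2=\theta/(1-r^2)$, we obtain

$$q_n\rho=(\theta+b/2)\,|1-re^{i\varphi_n}|^2+o(1)=\frac\theta{P_r(\varphi_n)}+o(1).$$

The main term is at least $\theta(1-r)/(1+r)>0$, so (4) follows.

Next we prove equidistribution of the phases, by an argument related to the value distribution method of Breimesser and Pearson [3]. Put $M_n=p_{n-1}/p_n$. The identity $(p_n-up_{n-1})\sqrt\rho=Z_n(1-u^2)/2$ and its conjugate give

$$\frac{\overline{Z_n}}{Z_n}=B_n:=\frac{M_n-u}{u^{-1}-M_n}=-1+\frac{u^{-1}-u}{u^{-1}-M_n}.$$

In $\mathbb C_+$ we have $\operatorname{Im}M_n<0$, while $\operatorname{Im}u^{-1}>0$ on $\mathbb C_+\cup(-1,1)$. Thus $B_n$ is analytic and uniformly bounded on $A+i[0,1]$ for each compact interval $A\subset(-1,1)$, with $u$ continued from above. By Lemma 4.4, $B_n\to0$ locally uniformly in $\mathbb C_+$.

Apply Lemma 3.2 to $B_n^k$ with $k\ge1$. Since $|B_n|=1$ on $(-1,1)$, we get $B_n^k\to0$ weak-$*$. The function $e^{i\varphi_n}$ is $B_n$ times a fixed unimodular function, so $e^{ik\varphi_n}\to0$ weak-$*$ for all $k\neq0$.

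By Fejér's theorem and dominated convergence, it follows that

$$\int\Phi(x,\varphi_n(x))\,dx\to\int\frac1{2\pi}\int_{-\pi}^\pi\Phi(x,\varphi)\,d\varphi\,dx \tag{14}$$

for every measurable $\Phi$ that is continuous and $2\pi$-periodic in $\varphi$, with $\sup_\varphi|\Phi|$ integrable.

Finally, $P_r(\varphi)\ge1$ exactly when $|\varphi|\le\arccos r$. This arc has Poisson measure $1-\pi^{-1}\arccos r$ and uniform measure $\pi^{-1}\arccos r$. Therefore

$$1-\frac1{2\pi}\int_{-\pi}^\pi\min(P_r,1)\,d\varphi=\frac2\pi\arcsin r=\frac2\pi\arctan\sqrt{\frac b{2\theta}}. \tag{15}$$

Since $\min(\hat\rho_n,\rho)\le\rho$, formula (5) follows from (4), (14) and (15). ∎

### 4.3. A Gaussian density under a wide prior

Let $p_k$ now be the orthonormal polynomials of $\gamma$. Uniformly on compact sets, as $k\to\infty$ [13, §8.22],

$$k^{1/4}p_k(x)\sqrt{\gamma(x)}=\pi^{-1/2}\cos\big(\sqrt k\,x-k\pi/2\big)+o(1). \tag{16}$$

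*Proof of Theorem 4.2.* It suffices to treat sequences with $L\to\infty$ and $\kappa_n=2\sqrt n/L\to\kappa\in[0,\infty)$, along which $n$ is either constant or strictly increasing.

If $n$ is constant, the polynomials $q$ lie in the compact set $\{q\in\mathcal Q_n:\int q\gamma=1\}$. The prior tends to zero uniformly. Along any subsequence on which $q$ converges, $\hat\rho_{n,L}\to0$ almost everywhere. So the error tends to $1=\Delta(0)$.

Now let $n\to\infty$, and rescale by $x=2\sqrt n\,\xi$. The recurrence coefficients become $\alpha_k=\sqrt{k/(4n)}$ and $\beta_k=0$. Since $\|J_n\|\le1$, the rescaled data form a regular sequence. The rescaled prior is $\theta_n(\xi)=\kappa_n\gamma(\kappa_n\xi)$, and the coefficients $c_{n,j}$ are unchanged.

If $\kappa>0$, Theorem 4.3 applies with $\theta(\xi)=\kappa\gamma(\kappa\xi)$, including (7).

If $\kappa=0$, the mass of $\theta_n$ escapes to infinity. For any weak limit $c$, relations (8) and (9) still hold, and they force $|c(0)|=|g(\infty)|\ge1$. Since $\|c\|_{H^2}\le1$, we get $c\equiv1$. The contour argument (12) then gives (7) in this case too.

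We return to the variable $x$. By (16) and the inequality $n\le(j+1)(n-j+1)$, we have $n^{1/4}|p_{n-j}(x)|\le C(j+1)^{1/4}$ on compact sets, for $0\le j\le n$. Thus (7) allows us to sum (16) term by term. With $\psi_n=\sqrt n\,x-n\pi/2$,

$$n^{1/4}E_n\sqrt\gamma=\frac{c(i)e^{i\psi_n}+c(-i)e^{-i\psi_n}}{2\sqrt\pi}+o(1) \tag{17}$$

locally uniformly.

If $\kappa=0$, this gives $\sqrt n\,q_n\gamma=\pi^{-1}\cos^2\psi_n+o(1)$. The prior is $O(1/L)=o(n^{-1/2})$. Hence $\hat\rho_{n,L}\to0$ locally in measure, and the error again tends to $1$.

If $\kappa>0$, then $c$ is continuous on the circle by (7), so (6) holds at $\tau=\pi/2$. On compact sets, the prior equals $(\theta(0)+o(1))/(2\sqrt n)$. Therefore (17) gives

$$\hat\rho_{n,L}(x)=\gamma(x)\,P_{r(0)}\big(2\sqrt n\,x+a_n\big)+o(1)$$

locally uniformly, with real constants $a_n$. These phases satisfy (14) on $\mathbb R$, by the Riemann–Lebesgue lemma. By (15), the error tends to $\frac2\pi\arctan\sqrt{b(0)/(2\theta(0))}$. Finally,

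$$\frac{b(0)}{2\theta(0)}=\frac1\pi\int_1^\infty e^{-\kappa^2s^2/2}\,\frac{\sqrt{s^2-1}}s\,ds=\frac{\gamma(\kappa)}\kappa-\int_\kappa^\infty\gamma(s)\,ds,$$

because the last two expressions have the same derivative $-\gamma(\kappa)/\kappa^2$ and vanish at infinity.

The statement on the least $n$ follows from the strict monotonicity of $\Delta$. ∎

## 5. Consequences and examples

**Corollary 5.1.** *Under the assumptions of Theorem 4.1, the following hold.*

1. *$\displaystyle\liminf_{n\to\infty}\|\hat\rho_n-\rho\|_\infty\ge\operatorname*{ess\,sup}_{|x|<1}\frac{2r\rho}{1-r}$. The right side is infinite if $\rho$ is bounded away from zero near an endpoint.*
2. *The number of local maxima of $\hat\rho_n$ in any open subinterval of $(-1,1)$ tends to infinity.*

*Proof.* For the first claim, note that $\max_\varphi P_r-1=2r/(1-r)$. Let $M$ be smaller than the essential supremum, and apply (14) to

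$$\Phi=\min\{1,(\rho P_r-\rho-M)_+\}.$$

The limit is positive. By (4), $\hat\rho_n-\rho>M$ on a set of positive measure for all large $n$. By (3), $r\to1$ at both endpoints.

If the second claim failed on a subinterval, then along a subsequence $\arctan\hat\rho_n$ would have uniformly bounded variation there. By Helly's theorem, a further subsequence would converge in $L^1$ to a function $v$. But by (4) and (14), $\int|\arctan\hat\rho_n-v|\,dx$ over that subinterval tends to

$$\int\frac1{2\pi}\int_{-\pi}^\pi|\arctan(\rho P_r(\varphi))-v|\,d\varphi\,dx.$$

This is positive, since $r\rho>0$ almost everywhere. ∎

*Remark.* In this setting the distribution functions do converge uniformly, because $\rho$ is determined by its moments. Two error bounds of [15] nevertheless fail to tend to zero.

The bound of [15, Theorem 4.3] is proportional to $\|\hat\rho_n-\rho\|_\infty$, and so it diverges for the uniform density. The entropy bound of [15, Section 4.3] is a sum of two terms derived from Kullback's inequality $\mathbb{KL}\ge V^2/2+V^4/36$. That inequality holds with $V$ the $L^1$ distance. Hence the bound, whenever it is defined, is at least $\|\hat\rho_n-\rho\|_1$, which tends to $2D>0$.

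The numbers in the following examples are evaluations of the formulas above.

**Example 1.** Let $f_0=h_0=1$. Let $x_0$ and $\eta_0$ be uniform on $[-\frac12,\frac12]$, and let $\epsilon_0$ be uniform on $[-1,1]$. If $|y_0|\le\frac12$, the first prediction is $\rho(x)=(1-|x|)_+$. With the prior $\mathcal N(0,1)$ we get $r(0)\approx0.277$. Near the single true mode, the limiting profile oscillates between about $0.57\rho$ and $1.77\rho$.

**Example 2.** Let $\theta$ be the centered Cauchy density of scale $L$. Then $\int\theta u^k\,dx=u(iL)^k$, so by (11), $|c|^2$ is the Poisson kernel at $u(iL)$. Formula (6) gives

$$\frac{b(x)}{\theta(x)}=\sqrt{\frac{1+L^2}{1-x^2}}-1.$$

For every density covered by Theorem 4.1, the limiting error exceeds $0.27$ when $L=1$, and exceeds $0.61$ when $L=5$.

**Example 3.** A large prior variance is recommended in [15] to accommodate several modes. Theorem 4.2 gives its cost when the true density is a single Gaussian with the same mean as the prior. Let $L$ be the ratio of the prior standard deviation to the true one. As $L\to\infty$, using $2n\sim L^2/2$ moments leaves an error of $\Delta(1)\approx0.179$. An error of $0.05$ requires $2n\approx1.77L^2$ moments.

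## 6. Conclusion

In this paper, we have shown that the error analysis of the power moment filter cannot in general be improved to convergence in total variation. For each fixed prior, an interval on which the true density vanishes prevents it. For almost everywhere positive densities on an interval, prior mass outside the support reappears as an oscillation inside it, with the explicit amplitude (3). For a Gaussian density under a wide Gaussian prior with the same mean, the same mechanism makes the required number of moments proportional to the variance ratio. The exact error for supports with several components, and for separated Gaussian mixtures, is not determined here.
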